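\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\II}{\mathrm{I}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\NA}{\mathcal{N}_{\mathcal{A}_n}}
\newcommand{\NB}{\mathcal{N}_{\mathcal{B}_n}}
\newcommand{\ch}{\operatorname{char}(\mathbb{F})}
\newcommand{\Clin}{\mathrm{C}^{\mathbb{F}}_{\mathrm{linear}}}

\title{Characteristic-Dependent Linear Rank Inequalities\\ via a Single Linear Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For each $n\ge2$, Pe\~na and Sarria gave two inequalities on the ranks of $2n+3$ subspaces, one valid when the characteristic of the field divides $n$ and one valid when it does not. They deduced that, for each finite or co-finite set of primes, there are networks that are linearly solvable in those characteristics and have arbitrarily small linear capacity in all others. We give short, self-contained proofs of both inequalities and of the network theorem, for the same networks and with better constants. The inequalities come from one linear identity, and the network theorem follows by counting dimensions and choosing one subspace in general position. The resulting upper bound on the linear capacity is exact for the networks of non-Fano type in characteristics dividing $n$, and for those of Fano type in characteristics not dividing $n(n-1)$.
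\end{abstract}

\noindent{\footnotesize\textbf{Subject Classification: 68P30}}

\section*{Introduction}

In network coding \cite{ACLY}, the nodes of a network may combine the messages they receive. A linear code is described by a family of subspaces, so inequalities between ranks of subspaces bound its rate. The best rate can depend on the characteristic of the field. To detect this, one needs rank inequalities that hold in some characteristics and fail in others.

Blasiak, Kleinberg and Lubetzky \cite{BKL} introduced such inequalities, starting from the Fano and non-Fano matroids, and amplified the resulting gaps by lexicographic products. Dougherty, Freiling and Zeger \cite{DFZ} developed the inverse function method, which was extended to finite and co-finite sets of primes in \cite{Fr,DR} and, recently, in \cite{PL}. For the Fano and non-Fano matroids, inequalities have also been derived from tensor products \cite{BGILPS}; further examples are given in \cite{SC}.

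Our subject is the paper of Pe\~na and Sarria \cite{PS}. Its main results are two families of inequalities (Theorems 7 and 9 there) and a theorem on linear capacities (Theorem 18 and Corollary 19). The inequalities are first proved for mutually complementary subspaces. Arbitrary subspaces are then shrunk, one after another, until they are in that position, and every loss of dimension is estimated. The generalization in \cite{PS2} follows the same plan. For the capacity theorem, the inequalities are transformed into tight ones and added to two linear programs, and the super-multiplicativity theorem \cite[Theorem 3.4]{BKL}, which rests on linear programming duality, is applied.

\medskip
\textbf{Organization of the work and contributions.} In Section 1 we prove stronger forms of both inequalities. We do not pass to complementary subspaces to make the decomposition $c=a_1+\cdots+a_{n+1}$ of a vector unique. We work on the space of all such decompositions, where $\sum_i(c-a_i)=nc$ holds exactly. In Section 2 we apply the inequalities directly to the kernel of an encoder, and we treat lexicographic products by a one-paragraph argument. This proves the capacity theorem with no tightening step and no linear programs. A final proposition, which the rest does not need, gives cases in which our bound is attained. Only elementary linear algebra is assumed. We do not revisit the side results of \cite{PS} on small ambient dimension, non-linear codes and routing.

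Several ingredients have precedents. The spaces $E_i$ below, the networks and their scalar codes come from \cite{PS}, which builds on \cite{BKL}. For $n=2$ in characteristic two, the argument of Lemma \ref{lem:key}(a) appears in the proof of \cite[Proposition 10.1]{Hyp}. Lemma \ref{lem:prod}(a) is the linear form of \cite[Theorem 2.2]{BKL}. Analogues of Lemma \ref{lem:prod}(b) are known for graphs, where each message has one receiver: see \cite{AK} for the broadcast rate, and \cite[Theorem 5]{Sa} for the fractional Haemers number, a result stated by Fritz and credited to Cox. Our networks have several receivers per message, and we handle them by the standard device of a subspace in general position.

\section{Characteristic-dependent linear rank inequalities}

Let $V$ be a finite-dimensional vector space over a field $\F$, and let $O$ be its zero subspace. Characteristic zero counts as not dividing any positive integer. For subspaces $X,Y$ we write
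\[
\HH(X)=\dim X,\qquad \II(X;Y)=\dim(X\cap Y),\qquad \HH(X\mid Y)=\dim(X+Y)-\dim Y,
\]
and a comma inside these symbols denotes a sum of subspaces. Thus $\HH(X\mid Y)$ is the codimension of $X\cap Y$ in $X$. We use the elementary estimates
\begin{equation}\label{eq:basic}
\HH\Big(\sum_i X_i\Big)\le\HH\Big(\sum_i Y_i\Big)+\sum_i\HH(X_i\mid Y_i),
\qquad
\HH(X\mid Y\cap Z)\le\HH(X\mid Y)+\HH(X\mid Z).
\end{equation}

Fix $n\ge2$. Unless stated otherwise, $i$ and $j$ range over $[n+1]=\{1,\dots,n+1\}$. Let $A_i$, $B_i$ and $C$ be arbitrary subspaces of $V$. Put $A_{[m]}=A_1+\cdots+A_m$ and
\[
A=\sum_iA_i,\qquad A_{-i}=\sum_{j\ne i}A_j,\qquad B=\sum_iB_i,
\]
\[
\Delta=\sum_i\HH(A_i)-\HH(A)=\sum_{i=2}^{n+1}\II(A_{[i-1]};A_i).
\]

\textbf{Inequalities from one identity.} Both theorems of this section compare $B_i$ with the space $E_i$ of the following lemma.

\begin{lem}\label{lem:key}
Let $E_i=A_{-i}\cap(A_i+C)$ and $E=\sum_iE_i$.

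(a) If $\ch\mid n$, or if $C=O$, then $\HH(E)\le n\Delta+n\II(A;C)$.

(b) If $\ch\nmid n$, then $A_i\cap(A_{-i}+C)\subseteq E$ for every $i$.
\end{lem}

\begin{proof}
Let $T$ be the space of tuples $a\in A_1\times\cdots\times A_{n+1}$ whose sum $c=\sum_ia_i$ lies in $C$. The map $a\mapsto c$ on $T$ has image $A\cap C$ and a kernel of dimension $\Delta$, so $\dim T=\Delta+\II(A;C)$. Define linear maps $\beta_i:T\to V$ by
\[
\beta_i(a)=\sum_{j\ne i}a_j=c-a_i .
\]
A vector has expressions of both these forms exactly when it lies in $E_i$, so $\beta_i(T)=E_i$. Moreover,
\begin{equation}\label{eq:id}
\sum_i\beta_i(a)=nc .
\end{equation}

In case (a) the right side is zero. Hence $E=\beta_1(T)+\cdots+\beta_n(T)$, and $\HH(E)\le n\dim T$.

In case (b), the identity gives $c\in E$, and so $a_i=c-\beta_i(a)\in E$ for every $a\in T$. Every vector of $A_i\cap(A_{-i}+C)$ is the $i$-th entry of some $a\in T$.
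\end{proof}

\begin{thm}\label{thm:div}
If $\ch\mid n$, then
\[
\HH(B)\le n\II(A;C)+n\Delta+\sum_i\big[\HH(B_i\mid A_{-i})+\HH(B_i\mid A_i,C)\big].
\]
\end{thm}

\begin{proof}
By \eqref{eq:basic}, we have $\HH(B)\le\HH(E)+\sum_i\HH(B_i\mid E_i)$ and $\HH(B_i\mid E_i)\le\HH(B_i\mid A_{-i})+\HH(B_i\mid A_i,C)$. Apply Lemma \ref{lem:key}(a).
\end{proof}

\begin{thm}\label{thm:ndiv}
If $\ch\nmid n$, then
\[
\HH(A)\le\HH(B)+n\Delta+\sum_i\big[\HH(A_i\mid A_{-i},C)+\HH(B_i\mid A_{-i})+\HH(C\mid A_i,B_i)\big].
\]
\end{thm}

\begin{proof}
Let $Z_i=A_i\cap A_{-i}$. Lemma \ref{lem:key}(a), with $O$ in place of $C$, gives $\HH(\sum_iZ_i)\le n\Delta$. Together with Lemma \ref{lem:key}(b) and \eqref{eq:basic}, this yields
\[
\HH(A)\le\HH(E)+\sum_i\HH(A_i\mid A_{-i},C),
\qquad
\HH(E)\le\HH(B)+n\Delta+\sum_i\HH(E_i\mid B_i,Z_i).
\]
To bound the last terms, put $B_i'=B_i\cap A_{-i}$. If $a+b\in E_i$ with $a\in A_i$ and $b\in B_i'$, then $a\in A_{-i}$, so $a\in Z_i$. Thus $E_i\cap(A_i+B_i')\subseteq B_i+Z_i$. Since also $E_i\subseteq A_i+C$, we obtain
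\begin{align*}
\HH(E_i\mid B_i,Z_i)&\le\HH(E_i\mid A_i,B_i')\le\HH(B_i,C\mid A_i,B_i')\\
&\le\HH(B_i\mid A_{-i})+\HH(C\mid A_i,B_i).\qedhere
\end{align*}
\end{proof}

Theorems 7 and 9 of \cite{PS} are the following weaker statements.

\begin{cor}\label{cor:PS}
Put
\[
\Delta'=n\sum_{i=2}^{n}\II(A_{[i-1]};A_i)+(n+1)\II(A_{[n]};A_{n+1}),
\qquad
\Gamma=\HH(C\mid A)+\sum_i\II(A_{-i};C).
\]
If $\ch\mid n$, then
\begin{equation}\label{eq:PS1}
\HH(B)\le n\II(A;C)+\Delta'+(n+1)\Gamma+\sum_i\big[\HH(B_i\mid A_{-i})+\HH(B_i\mid A_i,C)\big].
\end{equation}
If $\ch\nmid n$, then
\begin{equation}\label{eq:PS2}
\HH(C)\le\frac{\HH(B)}{n+1}+\Delta'+\Gamma+\sum_i\big[\HH(B_i\mid A_{-i})+\HH(C\mid A_i,B_i)\big].
\end{equation}
Each inequality has a counterexample over every field that its hypothesis excludes.
\end{cor}

\begin{proof}
Since $\Delta'\ge n\Delta$ and $\Gamma\ge0$, Theorem \ref{thm:div} implies \eqref{eq:PS1}. For \eqref{eq:PS2}, substitute the identity
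\[
\HH(A_i\mid A_{-i},C)=\HH(A_i\mid A_{-i})-\II(A;C)+\II(A_{-i};C)
\]
in Theorem \ref{thm:ndiv}, and use $\sum_i\HH(A_i\mid A_{-i})\le\sum_i\HH(A_i\mid A_{[i-1]})=\HH(A)$. The result is
\[
(n+1)\II(A;C)\le\HH(B)+n\Delta+\sum_i\big[\II(A_{-i};C)+\HH(B_i\mid A_{-i})+\HH(C\mid A_i,B_i)\big].
\]
Divide by $n+1$ and add $\HH(C\mid A)$ to both sides. As all terms are non-negative, \eqref{eq:PS2} follows.

Finally, in $\F^{n+1}$ let $u=\sum_ie_i$, and take $A_i=\langle e_i\rangle$, $B_i=\langle u-e_i\rangle$ and $C=\langle u\rangle$. Then \eqref{eq:PS1} reads $\HH(B)\le n$, and \eqref{eq:PS2} reads $\HH(B)\ge n+1$. So each fails over every field where the other holds.
\end{proof}

\section{Network Coding}

An \emph{index coding network} $\N$ has a finite set $S$ of sources, one intermediate node, and a finite non-empty set of receivers. The intermediate node sees all messages and broadcasts to all receivers. A receiver is a pair $(s,Y)$ with $s\in S$ and $Y\subseteq S-s$. It demands the message $x_s$ and knows $x_Y=(x_y)_{y\in Y}$.

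A \emph{$(d,\ell)$-linear solution} over $\F$ is a linear map $f:(\F^d)^S\to\F^\ell$ such that, for each receiver $(s,Y)$, the message $x_s$ is a linear function of $f(x)$ and $x_Y$. Equivalently, for each receiver,
\begin{equation}\label{eq:dec}
f(x)=0\ \text{ and }\ x_Y=0\quad\Longrightarrow\quad x_s=0 .
\end{equation}
The same encoding and decoding matrices give a solution over any extension of $\F$.

The network $\N[m]$ has $m$ parallel copies of the intermediate node, each carrying $\ell$ symbols. So a $(d,\ell)$-linear solution of $\N[m]$ is the same as a $(d,m\ell)$-linear solution of $\N$. A network is \emph{linearly solvable} over $\F$ if it has a $(d,d)$-linear solution for some $d\ge1$. Its \emph{linear capacity} $\Clin$ is the supremum of $d/\ell$ over its linear solutions. Since a solution can be repeated $m$ times, $\Clin(\N[m])=m\,\Clin(\N)$.

\medskip
\textbf{Lexicographic products.} The product $\N_1\bullet\N_2$ of \cite{BKL} has source set $S_1\times S_2$. For each receiver $(s_1,Y_1)$ of $\N_1$ and each receiver $(s_2,Y_2)$ of $\N_2$, it has the receiver
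\begin{equation}\label{eq:rec}
\big((s_1,s_2),\ (Y_1\times S_2)\cup(\{s_1\}\times Y_2)\big).
\end{equation}
We write $\N^{\bullet k}$ for the product of $k$ copies of $\N$.

\begin{lem}\label{lem:prod}
Let $\N_1,\N_2$ be index coding networks, and consider linear solutions over one field $\F$.

(a) If $\N_j$ has a $(d_j,\ell_j)$-solution for $j=1,2$, then $\N_1\bullet\N_2$ has a $(d_1d_2,\ell_1\ell_2)$-solution.

(b) Let $\F$ be infinite and $\rho_1,\rho_2>0$. If every $(d,\ell)$-solution of $\N_j$ has $\ell\ge\rho_jd$ for $j=1,2$, then every $(d,\ell)$-solution of $\N_1\bullet\N_2$ has $\ell\ge\rho_1\rho_2d$.
\end{lem}

\begin{proof}
(a) Let $M_1,M_2$ be the encoding matrices. Arrange the messages as the $d_1\times d_2$ blocks of a matrix $X$, with block rows indexed by $S_1$ and block columns by $S_2$, and broadcast $M_1XM_2^{\mathsf T}$. Suppose that the broadcast and the messages known to the receiver \eqref{eq:rec} are zero. By \eqref{eq:dec} for $M_1$, applied to each column of $XM_2^{\mathsf T}$, block row $s_1$ of $XM_2^{\mathsf T}$ is zero. By \eqref{eq:dec} for $M_2$, applied to each row in block row $s_1$ of $X$, the block $(s_1,s_2)$ is zero.

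(b) Write the solution as $f:U^{S_1}\to\F^\ell$, where $U=(\F^d)^{S_2}$. For each receiver $t=(s_1,Y_1)$ of $\N_1$, let
\[
K_t=\{x_{s_1}:x\in\ker f,\ x_{Y_1}=0\}\subseteq U .
\]
Condition \eqref{eq:dec} for the receivers \eqref{eq:rec} says that the quotient map $U\to U/K_t$ is a solution of $\N_2$. So each $K_t$ has codimension at least $e=\lceil\rho_2d\rceil$. Choose a subspace $W\subseteq U$ of dimension $e$ with $W\cap K_t=O$ for all $t$. It can be built one vector at a time: while $\dim W<e$, the finitely many subspaces $W+K_t$ are proper, and as $\F$ is infinite some vector lies outside all of them. The restriction of $f$ to $W^{S_1}$ satisfies \eqref{eq:dec} for $\N_1$, so it is an $(e,\ell)$-solution. Hence $\ell\ge\rho_1e\ge\rho_1\rho_2d$.
\end{proof}

\textbf{Applications.} The networks of \cite{PS} have $2n+3$ sources, named $A_i$, $B_i$ and $C$. They are defined by two families $\mathcal A_n$ and $\mathcal B_n$ of sets of sources, called \emph{circuits}. The circuits common to both families are
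\[
\{A_1,\dots,A_{n+1},C\},\qquad\{B_i\}\cup\{A_j:j\ne i\},\qquad\{A_i,B_i,C\}\qquad(i\in[n+1]).
\]
Each family has one further circuit: $\{B_1,\dots,B_{n+1}\}$ in $\mathcal A_n$ (Fano type), and $\{B_1,\dots,B_{n+1},C\}$ in $\mathcal B_n$ (non-Fano type). The networks $\NA$ and $\NB$ have a receiver $(s,Q-s)$ for each circuit $Q$ of the family and each $s\in Q$.

Call $\F$ \emph{good} for $\NA$ if $\ch\mid n$, and \emph{good} for $\NB$ if $\ch\nmid n$. Otherwise call it \emph{bad} for that network.

\begin{lem}\label{lem:base}
Let $\N$ be $\NA$ or $\NB$.

(a) $\N$ has a $(1,n+2)$-linear solution over every good field, and a $(1,n+3)$-linear solution over every field.

(b) Every $(d,\ell)$-linear solution of $\N$ has $\ell\ge(n+2)d$. Over a bad field, $\ell\ge\big(n+2+\frac1{n+1}\big)d$.
\end{lem}

\begin{proof}
(a) Denote the messages by $a_i,b_i,c$. Broadcast $c-\sum_ia_i$ and the $n+1$ symbols $a_i+b_i-c$. On the kernel of this map,
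\begin{equation}\label{eq:rel}
c=\sum_ia_i,\qquad b_i=\sum_{j\ne i}a_j,\qquad a_i+b_i=c,\qquad\sum_ib_i=nc .
\end{equation}
Over a good field, each circuit is the set of variables with non-zero coefficient in one of these relations, so \eqref{eq:dec} holds. If we also broadcast $c$, then $c=0$ and $\sum_ib_i=0$ on the kernel. This gives \eqref{eq:dec} for the further circuit of either family, over any field.

(b) Let $K$ be the kernel of the solution and $r=\dim K$, so that $\ell\ge(2n+3)d-r$. Identify each source $s$ with the subspace of the dual space $V=K^*$ spanned by the $d$ coordinates of $x_s$. These subspaces have dimension at most $d$ and together span $V$. A linear form that vanishes on the common kernel of other forms lies in their span. So, by \eqref{eq:dec}, each member of a circuit is contained in the sum of the other members.

It follows that $A=V$, and hence
\[
0\le\Delta\le(n+1)d-r ,
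\]
which proves the first claim. It also follows that all conditional terms in Theorems \ref{thm:div} and \ref{thm:ndiv} vanish. Now let $\F$ be bad.
\begin{itemize}
\item For $\NA$, the further circuit gives $\HH(B)\le nd$. By Theorem \ref{thm:ndiv}, $r\le nd+n\Delta$.
\item For $\NB$, it gives $C\subseteq B$, so $A_i\subseteq B_i+C\subseteq B$ and $B=V$. By Theorem \ref{thm:div}, $r\le nd+n\Delta$.
\end{itemize}
In both cases the bound on $\Delta$ yields $(n+1)r\le n(n+2)d$. That is, $r\le\big(n+1-\frac1{n+1}\big)d$, which proves the second claim.
\end{proof}

\begin{thm}\label{thm:main}
Let $n\ge2$ and $k\ge1$, and let $\N$ be $\NA$ or $\NB$. The network $\N^{\bullet k}[(n+2)^k]$ is linearly solvable over $\F$ if and only if $\F$ is good for $\N$. If $\F$ is bad for $\N$, then
\[
\left(\frac{n+2}{n+3}\right)^k\le\Clin\big(\N^{\bullet k}[(n+2)^k]\big)\le\left(\frac{n^2+3n+2}{n^2+3n+3}\right)^k .
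\]
\end{thm}

\begin{proof}
By Lemmas \ref{lem:base}(a) and \ref{lem:prod}(a), $\N^{\bullet k}$ has a $(1,(n+2)^k)$-linear solution over a good field. This is a $(1,1)$-linear solution of $\N^{\bullet k}[(n+2)^k]$. In the same way, $\N^{\bullet k}$ has a $(1,(n+3)^k)$-linear solution over any field, which gives the lower bound.

Let $\F$ be bad. A $(d,\ell)$-linear solution of $\N^{\bullet k}$ over $\F$ is also one over the algebraic closure of $\F$, which is infinite and bad. Lemmas \ref{lem:base}(b) and \ref{lem:prod}(b) give
\[
\frac{\ell}{d}\ge\Big(n+2+\frac1{n+1}\Big)^k=\Big(\frac{n^2+3n+3}{n+1}\Big)^k .
\]
This proves the upper bound. As the bound is less than $1$, the network is not linearly solvable over $\F$.
\end{proof}

Theorem 18 of \cite{PS} is the same statement with the upper bound $\big(\frac{M}{M+1}\big)^k$, where $M=5n^3+22n^2+31n+14$ for $\NA$ and $M=n^3+8n^2+19n+14$ for $\NB$. Both values exceed $n^2+3n+2$, so Theorem \ref{thm:main} implies it.

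\begin{cor}[{\cite[Corollary 19]{PS}}]
Every finite or co-finite set $P$ of primes admits a sequence of networks with the following properties over finite fields $\F$. Each network is linearly solvable over $\F$ exactly when $\ch\in P$. If $\ch\notin P$, the linear capacities over $\F$ tend to $0$.
\end{cor}

\begin{proof}
If $P$ is finite and non-empty, apply Theorem \ref{thm:main} to $\NA$ with $n=\prod_{p\in P}p$. If the complement of $P$ is finite and non-empty, apply it to $\NB$ with $n=\prod_{p\notin P}p$. If $P$ contains all primes, take the index coding network with one source and one receiver. If $P$ is empty, take $(\N_{\mathcal A_2}\bullet\N_{\mathcal B_2})^{\bullet k}[16^k]$. Every field is bad for one of the two factors, so Lemmas \ref{lem:base}(b) and \ref{lem:prod}(b), over the algebraic closure, bound the linear capacity by $(12/13)^k$.
\end{proof}

\textbf{Sharpness.} The proofs of the main results of \cite{PS} are now complete. We add that a vector version of the code in Lemma \ref{lem:base}(a) often attains our bound.

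\begin{prop}
The upper bound of Theorem \ref{thm:main} is an equality for $\NB$ when $\ch\mid n$, and for $\NA$ when $\ch\nmid n(n-1)$.
\end{prop}

\begin{proof}
By Lemma \ref{lem:prod}(a), it suffices to find a linear solution of $\N$ with $d/\ell=(n+1)/(n^2+3n+3)$. We may assume $|\F|>2$, since a solution over $\mathrm{GF}(4)$ gives one over $\mathrm{GF}(2)$ with both parameters doubled. Choose $\theta\in\F\setminus\{0,-1\}$, taking $\theta=n/(1-n)$ in the case of $\NA$. Index the coordinates of $\F^{n+2}$ by $0,\dots,n+1$, and put $v_i=(1,\dots,1)+\theta e_i$ for $i\in[n+1]$. These vectors are linearly independent and have no zero coordinate.

Take messages $a_i,c\in\F^{n+2}$ subject to $a_i(i)=0$ and $c(0)=0$, and $b_i\in\F^{n+2}/\langle v_i\rangle$. Each message space has dimension $n+1$. Broadcast $c-\sum_ia_i$ and, for each $i$, the class of $a_i+b_i-c$ modulo $v_i$. This takes $n+2+(n+1)^2=n^2+3n+3$ symbols. On the kernel, the first relation of \eqref{eq:rel} holds, and the next two hold modulo $v_i$. None of $a_j$ or $c$ can be a non-zero multiple of $v_i$, so \eqref{eq:dec} holds for the common circuits. We check the further circuit, again on the kernel.

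For $\NB$, suppose that $c=0$ and $b_j=0$ for all $j\ne i$. Then $a_j=0$ for all $j\ne i$, so $b_i=0$. Suppose instead that every $b_j$ is zero, and write $c-a_j=\lambda_jv_j$. Then $\sum_j\lambda_jv_j=nc=0$, so $c=a_j$ for every $j$. Hence every coordinate of $c$ is zero.

For $\NA$, suppose that $b_j=0$ for all $j\ne i$. For these $j$ write $c-a_j=\lambda_jv_j$, so that $c(j)=(1+\theta)\lambda_j$. Put $\Lambda=\sum_{j\ne i}\lambda_j$ and
\[
w=c-a_i=nc-\sum_{j\ne i}\lambda_jv_j .
\]
Then $w(0)=-\Lambda$. Since $n(1+\theta)=\theta$, also $w(j)=-\Lambda$ for $j\ne i$. Finally, $w(i)=c(i)$ gives $w(i)=nw(i)-\Lambda$, that is, $w(i)=-(1+\theta)\Lambda$. Thus $w=-\Lambda v_i$, and $b_i=0$.
\end{proof}

In particular, for $n=2$ both networks of Theorem \ref{thm:main} have linear capacity exactly $(12/13)^k$ over every bad field.

\end{document}
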